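\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{Optimality of the Kurdyka--{\L}ojasiewicz Rates for Upper-$\mathcal C^2$ Functions among Deterministic Local Methods\\ in Dimension Four and Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanzow and Lehmann analyzed a nonmonotone subgradient method for upper-$\mathcal C^2$ functions on submanifolds. Under the Kurdyka--{\L}ojasiewicz property with desingularization function $ct^\theta$, its function values converge linearly for $\theta=1/2$ and at the rate $k^{-1/(1-2\theta)}$ for $\theta<1/2$. We prove that, on any submanifold of dimension at least four, no deterministic method guarantees a better rate, even if each query returns the whole germ of the objective. In $\R^n$ with $n\ge4$, the lower bound also has the optimal dependence on the condition number, provided the latter is large. In dimension three the exponent still cannot be improved, whereas in the plane the optimal exponent is twice as large. For $N$ steps in $\R^n$ with $n>2N$, we determine the minimax error exactly. Our hard functions need not be differentiable. In fixed dimension, they come from a variant of Conway's angel game in which the obstacles grow.
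\end{abstract}

\section{Introduction}

We study how many evaluations of $\varphi$ are needed to solve
\begin{equation}\label{eq:prob}
 \min_{x\in\M}\varphi(x),
\end{equation}
where $\M$ is an $n$-dimensional embedded submanifold of a Euclidean space $\X$ and $\varphi$ is upper-$\mathcal C^2$. Every subgradient of such a function yields a local quadratic upper bound. Arag\'on-Artacho et al.\ \cite{ACPT} based a linesearch method on this fact. Kanzow and Lehmann \cite{KL} proposed a method for \eqref{eq:prob} with an averaged reference value and, building on \cite{QTPQ}, analyzed it under the Kurdyka--{\L}ojasiewicz (KL) property. If this property holds at an accumulation point $x^*$ with desingularization function $ct^\theta$, then \cite[Theorem 4.5]{KL} gives linear convergence for $\theta\ge1/2$ and
\begin{equation}\label{eq:rates}
 \varphi(x^k)-\varphi(x^*)\le\eta_1k^{-\frac1{1-2\theta}},\qquad
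 \|x^k-x^*\|\le\eta_2k^{-\frac{\theta}{1-2\theta}}
\end{equation}
for $\theta<1/2$. We ask whether any other method can do better on a given manifold.

The closest earlier results concern functions with Lipschitz gradient. For these, gradient descent is optimal among deterministic first-order methods, up to constant factors in the number of steps. This is due to Yue, Fang and Lin \cite{YFL} for $\theta=1/2$ and to Masiha, Kiyavash and Thiran \cite{MKT} for $\theta<1/2$. Both proofs hide a new coordinate in every step, so the dimension grows with the number of steps. They therefore give no information on asymptotic rates on a fixed manifold. Low dimension can indeed help, as is known for the computation of stationary points of smooth functions \cite{Vav,BM,HZ}. In the plane, Hollender and Zampetakis \cite{HZ} showed that an $\varepsilon$-stationary point costs of the order of $\varepsilon^{-1}$ queries rather than $\varepsilon^{-2}$. We are not aware of a lower bound for general methods that matches \eqref{eq:rates} in any fixed dimension.

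Our main result is such a bound for all $n\ge4$. It applies to every deterministic method that sees only local information, of any order, at the points it queries. For each such method, a single function is hard for all $k$. We also locate the dimension at which the picture changes. For $\theta<1/2$, consider the supremum of the exponents $\alpha$ for which some deterministic local method guarantees a best function value of order $k^{-\alpha}$ after $k$ queries in $\R^n$. For the class in Definition~\ref{def:class}, it equals
\[
 \frac{2}{1-2\theta}\quad\text{if }n=2,\qquad\qquad
 \frac{1}{1-2\theta}\quad\text{if }n\ge3 .
\]
Finally, for $N$ steps in dimension $n>2N$, the subgradient method with constant stepsize is exactly minimax optimal. For $\theta=1/2$, the minimax error is Polyak's bound $(1-\mu/L)^N$ from \cite{Pol}, which is known not to be tight for functions with Lipschitz gradient \cite{AKZ}. Our lower bounds use the nonsmoothness that upper-$\mathcal C^2$ functions allow, so they do not contain the results of \cite{YFL,MKT}.

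As in the adversary arguments of \cite{LTT,Vav}, we extend a descending valley through the region that the method has not yet inspected. The difficulty is that the quadratic upper bound makes a valley wider as it gets deeper. A point queried $M$ steps ago must be avoided by a distance of order $\sqrt M$. This leads to a version of Conway's angel game \cite{Con} with growing obstacles. Our strategy borrows the idea of playing on all scales at once from the solutions of the three-dimensional angel game \cite{Kutz,BL}. It is also related to the unpredictable paths of \cite{BPP}, which were used for lower bounds in \cite{BM}. A second ingredient is a system of side valleys which prevents distant queries from revealing the main one.

Section~\ref{sec:back} specifies the functions and methods under consideration. The game is solved in Section~\ref{sec:game}, and Section~\ref{sec:main} derives the main result from it. The plane and the high-dimensional case are treated in Section~\ref{sec:dim}. Section~\ref{sec:final} lists some open questions.

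Notation: $\|\cdot\|$ is the Euclidean norm, $B_r(x)$ is an open ball, and $\delta_\M$ is the indicator function of $\M$. We write $\partial\varphi$ for the limiting subdifferential \cite{RW} and call $x$ stationary if $0\in\partial\varphi(x)$. The exponent $\theta$ follows the convention of \cite{KL}. Many authors call $1-\theta$ the KL exponent.

\section{Background Material}\label{sec:back}

\subsection{Functions and Methods}

Let $\varphi:\R^n\to\R$ be such that $\varphi-\frac12\|\cdot\|^2$ is concave. Then $\varphi$ is upper-$\mathcal C^2$, see \cite[Proposition 3.2]{ACPT}, and
\begin{equation}\label{eq:descent}
 \varphi(y)\le\varphi(x)+\langle w,y-x\rangle+\tfrac12\|y-x\|^2
 \qquad\text{for all }x,y\in\R^n,\ w\in\partial\varphi(x).
\end{equation}

\begin{definition}\label{def:class}
For $\theta\in(0,1/2]$ and $Q\ge2$, let $\F_n(\theta,Q)$ be the set of all $\varphi:\R^n\to[0,\infty)$ such that $\varphi-\frac12\|\cdot\|^2$ is concave, $\varphi(0)\le1$, and
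\begin{equation}\label{eq:KL}
 \|w\|^2\ge\frac2Q\,\varphi(x)^{2-2\theta}
 \qquad\text{whenever }\varphi(x)\le1\text{ and }w\in\partial\varphi(x).
\end{equation}
\end{definition}

Inequality \eqref{eq:KL} is the KL inequality at the zeros of $\varphi$, with desingularization function $\theta^{-1}\sqrt{Q/2}\;t^\theta$. The curvature bound and the initial gap have been normalized by scaling, which leaves the \emph{condition number} $Q$. For $\theta=1/2$, it is the ratio $L/\mu$ of the curvature bound and the Polyak--{\L}ojasiewicz constant. We omit $\theta>1/2$, since \eqref{eq:descent} implies $\|w\|^2\le2\varphi(x)$, which then contradicts \eqref{eq:KL} at small positive values; compare \cite{BMMN}.

Two functions have the same \emph{germ} at $x$ if they agree on some neighborhood of $x$. The germ determines the function value, all subdifferentials, and all derivatives that exist.

\begin{definition}
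A \emph{deterministic local method} starts at a given point $x^0$ and chooses each query $x^{k+1}$ as an arbitrary function of the germs of $\varphi$ at $x^0,\dots,x^k$. In $\R^n$ we take $x^0=0$. The method may depend on $n$, $\theta$ and $Q$.
\end{definition}

This covers deterministic implementations of \cite[Algorithm 3.3]{KL}, including Newton-type directions, if each trial point counts as a query. Under the assumptions on the directions made there, \eqref{eq:descent} bounds the number of trial points per iteration.

Let $\Theta(v):=v-v^{2-2\theta}/Q$, and let $\Theta^k$ denote its $k$-fold composition. As $Q\ge2$, the map $\Theta$ is increasing on $[0,1]$, and $0<\Theta(v)<v$ for $v\in(0,1]$. The following classical estimate is our benchmark.

\begin{proposition}\label{prop:upper}
Let $\varphi\in\F_n(\theta,Q)$, $x^0=0$, and $x^{k+1}=x^k-w^k$ with $w^k\in\partial\varphi(x^k)$. Then
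\[
 \varphi(x^k)\le\Theta^k(1)\le
 \begin{cases}
 \exp(-k/Q)&\text{if }\theta=1/2,\\
 \big(1+(1-2\theta)k/Q\big)^{-\frac1{1-2\theta}}&\text{if }\theta<1/2.
 \end{cases}
\]
\end{proposition}

\begin{proof}
By \eqref{eq:descent} and \eqref{eq:KL}, we have $\varphi(x^{k+1})\le\varphi(x^k)-\frac12\|w^k\|^2\le\Theta(\varphi(x^k))$. For $\theta=1/2$, we have $\Theta^k(1)=(1-1/Q)^k$. For $\alpha:=1-2\theta>0$, Bernoulli's inequality gives $\Theta(v)^{-\alpha}\ge v^{-\alpha}+\alpha/Q$.
\end{proof}

\subsection{Envelopes of Paraboloids}

All our examples have the following form.

\begin{lemma}\label{lem:env}
Let $E\subseteq\R^n\times[0,\infty)$ be nonempty and $\varphi(x):=\inf_{(u,a)\in E}\{a+\frac12\|x-u\|^2\}$. Then $\varphi$ is nonnegative and continuous, and $\varphi-\frac12\|\cdot\|^2$ is concave. For every $w\in\partial\varphi(x)$, there is a pair $(u,a)$ in the closure of $E$ with
\[
 w=x-u\qquad\text{and}\qquad\varphi(x)=a+\tfrac12\|w\|^2 .
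\]
\end{lemma}

\begin{proof}
The function $\varphi-\frac12\|\cdot\|^2$ is a finite-valued infimum of affine functions, hence concave and continuous. Replacing $E$ by its closure does not change $\varphi$, and the infimum is then attained at some $(u,a)$. The corresponding paraboloid touches $\varphi$ from above at $x$, so any regular subgradient at $x$ equals $x-u$. Thus $(x-w,\varphi(x)-\frac12\|w\|^2)$ lies in the closure of $E$ for each regular subgradient $w$. Taking limits gives the same for limiting subgradients.
\end{proof}

\section{A Curve that Avoids Growing Obstacles}\label{sec:game}

Throughout this section, we fix
\[
 n\ge2,\qquad \rho\in(0,1]\ \text{ with }\ \rho<\frac{n-1}2,\qquad \nu\ge1,\qquad\sigma\in(0,1/2].
\]
All constants may depend on $n,\rho,\nu$, but not on $\sigma$. We put $S(z):=\sigma z^\nu$ and
\begin{equation}\label{eq:zk}
 z_0:=1,\qquad s_k:=S(z_k),\qquad z_{k+1}:=z_k-s_k,\qquad \mu_k:=(s_k/z_k)^{1/\rho}z_k .
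\end{equation}
Then $z_k$ decreases to $0$, $z_{k+1}\ge z_k/2$, and $\mu_k\le s_k$.

In round $k$ of our game, an opponent names a point $x^k\in\R^n$. We then extend a Lipschitz curve from $[z_k,1]$ to $[z_{k+1},1]$. At every parameter $z\le z_{k+1}$, the curve has to keep a distance of order $\sqrt{\mu_k(z_k-z)}$ from $x^k$. The main case is $\rho=1$, where a rough count explains the condition $n\ge4$. In $M$ rounds, the opponent places $M$ obstacles of radius $\sqrt M$ steps, and these cover a fraction $M^{(3-n)/2}$ of a cross-section of width $M$ steps.

We construct the curve as a graph $z\mapsto(z,y(z))$, with $y:[0,1]\to\R^d$ and $d:=n-1$. Fix $p\in(2\rho,d)$, put $\beta:=\min\{\frac12,\frac1{2\rho}-\frac1p\}>0$, and choose an integer $b\ge4$ with
\begin{equation}\label{eq:b}
 9\cdot6^d\,b^{-(d-p)/2}\le\tfrac12 .
\end{equation}
For $j\ge1$, let $\lambda_j:=b^{-j}$. The \emph{nodes} of level $j$ are the points $i\lambda_j$ with $1\le i\le b^j$. The \emph{cells} of level $j$ are the intervals $[i\lambda_j,(i+1)\lambda_j)$ with $0\le i<b^j$. We assign to each node a value in the closed unit ball of $\R^d$. Let $\xi_j$ be the piecewise linear interpolant of these values, extended as a constant to $[0,\lambda_j]$. Finally, set
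\[
 y:=\sum_{j\ge1}y_j,\qquad y_j:=h_j\xi_j,
\]
where the amplitude is $h_j(z):=\lambda_j$ for $z\le\lambda_j$ and
\[
 h_j(z):=\lambda_j\max\Big\{\frac{\lambda_j}z,\ \min\Big\{\frac{S(z)}{\lambda_j},\frac{\lambda_j}{S(z)}\Big\}\Big\}^{\beta}
 \qquad\text{for }z\ge\lambda_j .
\]

\begin{lemma}\label{lem:lip}
We have $b^{-2}\le h_{j+1}/h_j\le b^{-1/2}$ on $[0,1]$. Moreover, there is a constant $\Lambda$ such that $y$ is $\Lambda$-Lipschitz for every choice of the node values.
\end{lemma}

\begin{proof}
For $z>0$, the number $(h_j(z)/\lambda_j)^{1/\beta}$ is the larger of $\min\{1,\lambda_j/z\}$ and $\min\{S(z)/\lambda_j,\lambda_j/S(z)\}$. Each of these changes by at most a factor $b$ when $j$ increases by one. Hence $b^{-1-\beta}\le h_{j+1}/h_j\le b^{-1+\beta}$, and this also holds at $z=0$.

The function $y_j$ is Lipschitz, and it is constant on $[0,\lambda_j]$. For almost all $z>\lambda_j$, we have $|h_j'|\le\nu h_j/z\le\nu h_j/\lambda_j$ and $\|\xi_j'\|\le2/\lambda_j$. Summing three geometric series, we obtain
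\[
 \sum_{j\ge1}\|y_j'(z)\|\le(\nu+2)\sum_{j:\,\lambda_j<z}\frac{h_j(z)}{\lambda_j}\le\frac{3(\nu+2)}{1-b^{-\beta}}=:\Lambda
\]
almost everywhere. The series defining $y$ converges uniformly, so the claim follows.
\end{proof}

We next translate the opponent's points into \emph{obstacles}. An obstacle is a triple $(\zeta,\eta,r)$ with position $\zeta\in[0,1)$, center $\eta\in\R^d$ and radius $r>0$. It is \emph{avoided} if $\|y(\zeta)-\eta\|\ge r$. Let $\varepsilon_1>0$ be a constant to be fixed in Lemma~\ref{lem:sparse}. Let $\zeta_k$ be the point of $[0,z_{k+1}]$ nearest to the first coordinate of $x^k$, and let $\eta^k\in\R^d$ consist of the other coordinates. Round $k$ creates
\begin{itemize}
\item[(i)] the obstacle $\big(\zeta_k,\eta^k,\varepsilon_1\sqrt{\mu_k(z_k-\zeta_k)}\big)$, and
\item[(ii)] the obstacle $(0,\eta^k,\varepsilon_1z_k)$, provided that $[z_{k+1},z_k)$ contains a power of $1/2$.
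\end{itemize}
An obstacle of round $k$ at position $\zeta$ \emph{enters} at the least level $j\ge1$ with $3\lambda_j\le z_k-\zeta$. For this level,
\begin{equation}\label{eq:entry}
 3\lambda_j\le z_k-\zeta<3b\lambda_j .
\end{equation}
The \emph{weight} of an obstacle at any level $j$ is $(r/h_j(\zeta))^p$.

\begin{lemma}\label{lem:sparse}
The constant $\varepsilon_1$ can be chosen such that the following holds for every sequence $\{x^k\}$ and every cell $I$ of any level $j$. The obstacles with position in $I$ that enter at level $j$ have total weight at most $\frac12b^{-2p}$ at that level.
\end{lemma}

\begin{proof}
Write $\lambda:=\lambda_j$, $I=[t,t+\lambda)$, $\hat z:=t+\lambda$, $\hat s:=S(\hat z)$ and $M:=\lambda/\hat s$. Below, $c$ and $C$ denote positive constants that do not depend on $\varepsilon_1$.

Suppose that an obstacle of type (i) from round $k$ enters at level $j$ with position $\zeta\in I$. By \eqref{eq:entry}, we have $\hat z\le z_k\le\hat z+3b\lambda\le4b\hat z$, so $\hat s\le s_k\le C\hat s$. Moreover, $\hat s\le s_k\le z_k-\zeta<3b\lambda$ gives $M\ge1/(3b)$. The numbers $z_k$ in question lie in an interval of length $3b\lambda$ and are at least $\hat s$ apart. Hence there are at most $1+3bM\le6bM$ such obstacles. Since $z_k\ge\lambda$ and $\rho\le1$, their radii satisfy
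\[
 r^2=\varepsilon_1^2\,s_k^{1/\rho}z_k^{1-1/\rho}(z_k-\zeta)\le C\varepsilon_1^2\lambda^2M^{-1/\rho}.
\]
We also have $h_j(\zeta)\ge c\lambda M^{-\beta}$. For $t=0$, this follows from $h_j(\zeta)=\lambda$ and $M\ge1/(3b)$. For $t\ge\lambda$, we have $\hat z/2\le\zeta\le\hat z$, and therefore
\[
 \min\{S(\zeta)/\lambda,\ \lambda/S(\zeta)\}\ge\min\{2^{-\nu}/M,\ M\}\ge c/M .
\]
The total weight of type (i) is thus at most $C\varepsilon_1^pM^{1-p/(2\rho)+p\beta}$. The exponent of $M$ is nonpositive by the choice of $\beta$, so this is at most $C\varepsilon_1^p$.

An obstacle of type (ii) that enters at level $j$ has $3\lambda\le z_k<3b\lambda$. Its weight is at most $(3b\varepsilon_1)^p$. Distinct such obstacles correspond to distinct powers of $1/2$ in $[\lambda,3b\lambda)$, so there are at most $C$ of them. The claim follows for small $\varepsilon_1$.
\end{proof}

The next lemma is the winning strategy.

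\begin{lemma}\label{lem:strategy}
The node values can be chosen, as functions of the sequence $\{x^k\}$, such that $y(1)=0$, all obstacles are avoided, and $y(z)$ depends only on those $x^k$ with $z_k>z$.
\end{lemma}

\begin{proof}
We define $\xi_1,\xi_2,\dots$ in turn. An obstacle is \emph{active} at the level at which it enters. If it is active at level $j$, then it remains active at level $j+1$ if and only if
\begin{equation}\label{eq:survive}
 \Big\|\eta-\sum_{l\le j}y_l(\zeta)\Big\|\le3h_{j+1}(\zeta).
\end{equation}
By \eqref{eq:entry}, only finitely many obstacles are active at each level. We maintain the following property:
\begin{equation}\label{eq:inv}
 \text{in each cell of level $j$, the obstacles active at level $j$ have total weight at most $b^{-2p}$.}
\end{equation}
For $j=1$, this follows from Lemma~\ref{lem:sparse}.

\smallskip\noindent\textbf{Step 1: Choice of $\xi_j$.}
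Assume \eqref{eq:inv} for level $j$. For a cell $I$ of level $j$, let $X_I$ be the total weight at level $j+1$ of the obstacles in $I$ that are active at level $j$ and satisfy \eqref{eq:survive}. This is a function of the values at the nodes bounding $I$.

For the moment, let these values be independent and uniformly distributed in the unit ball. Fix an active obstacle in $I$ and put $\vartheta:=h_{j+1}(\zeta)/h_j(\zeta)\le b^{-1/2}$. Condition \eqref{eq:survive} confines $\xi_j(\zeta)$ to a ball of radius $3\vartheta$. One of the node values has coefficient at least $1/2$ in $\xi_j(\zeta)$, so this event has probability at most $(6\vartheta)^d$. Passing to level $j+1$ multiplies the weight by $\vartheta^{-p}$. Hence
\[
 \Ex X_I\le6^db^{-(d-p)/2}\,b^{-2p}.
\]

We now fix the node values from right to left. Put $\xi_j(1):=0$. By \eqref{eq:entry}, the rightmost cell contains no active obstacle. Given $\xi_j(t+\lambda_j)$, choose the value at the node $t$ such that
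\[
 X_{[t,t+\lambda_j)}\le3\,\Ex\big[X_{[t,t+\lambda_j)}\,\big|\,\xi_j(t+\lambda_j)\big]
 \quad\text{and}\quad
 \Ex\big[X_{[t-\lambda_j,t)}\,\big|\,\xi_j(t)\big]\le3\,\Ex X_{[t-\lambda_j,t)} .
\]
Here, conditional expectation means integration over the other node value, if there is one. By Markov's inequality, each requirement fails with probability at most $1/3$. So the set of admissible values is nonempty, and we select from it by a fixed rule.

In the end, \eqref{eq:b} gives $X_I\le9\,\Ex X_I\le\frac12b^{-2p}$ for all cells $I$. Each cell of level $j+1$ lies in one cell of level $j$. Together with Lemma~\ref{lem:sparse}, this proves \eqref{eq:inv} for level $j+1$.

\smallskip\noindent\textbf{Step 2: All obstacles are avoided.}
An obstacle that is active at level $j$ satisfies $r\le b^{-2}h_j(\zeta)\le h_{j+1}(\zeta)$ by \eqref{eq:inv} and Lemma~\ref{lem:lip}. Since $r>0$, there is a last such level $j$, and \eqref{eq:survive} fails for it. As $\sum_{l>j}h_l\le2h_{j+1}$, we get $\|y(\zeta)-\eta\|>h_{j+1}(\zeta)\ge r$.

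\smallskip\noindent\textbf{Step 3: No future points are used.}
We claim that the value at a node $t$ of level $j$ depends only on those $x^k$ with $z_k\ge t+2\lambda_j$. Since $y_j(z)$ involves only nodes $t>z-\lambda_j$, the claim implies that $y_j(z)$ depends only on those $x^k$ with $z_k>z+\lambda_j$. This proves the last assertion of the lemma.

We verify the claim by induction, in the order in which the values were chosen. The choice at $t$ uses three kinds of data. The first is the value at $t+\lambda_j$, which is covered by the induction hypothesis. The second consists of obstacles with position $\zeta\ge t-\lambda_j$ that enter at a level at most $j$. These come from rounds with $z_k\ge\zeta+3\lambda_j\ge t+2\lambda_j$. The third consists of the values $y_l(\zeta)$, $l<j$, at these positions. By the induction hypothesis, they depend only on rounds with $z_k>\zeta+\lambda_l\ge t+(b-1)\lambda_j\ge t+2\lambda_j$.
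\end{proof}

We summarize the construction in the form needed later.

\begin{proposition}\label{prop:curve}
There is a constant $\varepsilon\in(0,1]$, depending only on $n,\rho,\nu$, with the following property. To every sequence $\{x^k\}\subseteq\R^n$ one can assign a $1$-Lipschitz curve $\gamma:[0,1]\to\R^n$ with $\gamma(1)=0$ such that
\begin{itemize}
\item[(a)] the restriction of $\gamma$ to $[z_{k+1},1]$ depends only on $x^0,\dots,x^k$;
\item[(b)] $\|\gamma(z)-x^k\|^2\ge\varepsilon^2\mu_k(z_k-z)$ for all $k$ and all $z\in[0,z_{k+1}]$;
\item[(c)] $\|\gamma(0)-x^k\|\ge\varepsilon z_k$ for infinitely many $k$.
\end{itemize}
\end{proposition}

\begin{proof}
Consider the graph $\tilde\gamma(z):=(z,y(z))$ from Lemma~\ref{lem:strategy}. It is $(1+\Lambda)$-Lipschitz and $\tilde\gamma(1)=(1,0)$. After a fixed translation and scaling of $\R^n$, it suffices to verify (a)--(c) for $\tilde\gamma$. Part (a) is contained in Lemma~\ref{lem:strategy}, and (c) follows from the obstacles of type (ii).

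For (b), let $D:=\|\tilde\gamma(z)-x^k\|$. The definition of $\zeta_k$ gives $|z-\zeta_k|\le D$, and hence $\|y(\zeta_k)-\eta^k\|\le(1+\Lambda)D$. Since the obstacle of type (i) is avoided, we have $\mu_k(z_k-\zeta_k)\le K^2D^2$ with $K:=(1+\Lambda)/\varepsilon_1$. From $\mu_k\le s_k\le z_k-\zeta_k$, we also get $\mu_k\le KD$. Therefore
\[
 \mu_k(z_k-z)\le\mu_k(z_k-\zeta_k)+\mu_kD\le(K^2+K)D^2 .\qedhere
\]
\end{proof}

\section{Lower Bounds under the Kurdyka--{\L}ojasiewicz Property}\label{sec:main}

Let $n$ and $\rho$ be as in Section~\ref{sec:game}, let $\theta\in(0,1/2]$, and fix a deterministic local method. Put $q:=1/\theta$ and $\nu:=1+\rho(q-2)$, and take $\varepsilon$ from Proposition~\ref{prop:curve}. We further set
\[
 A:=10\,q\,3^q,\qquad V:=\sqrt{Q/2},\qquad\sigma:=\Big(\frac{8A}{\varepsilon^2Q}\Big)^{\rho}.
\]
Choose $Q_0\ge2$ such that $\sigma\le1/2$ for all $Q\ge Q_0$, and assume $Q\ge Q_0$. With $z_k$ from \eqref{eq:zk}, define the margins
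\[
 m_k(z):=\sqrt{A\,z_k^{q-1}(z_k-z)}\qquad\text{for }z\in[0,z_{k+1}].
\]

The floor of our valley will be the $V$-Lipschitz curve $\Gamma:=V\gamma$, where $\gamma$ is assigned by Proposition~\ref{prop:curve} to the scaled queries $x^k/V$. Since $\mu_k=\sigma^{1/\rho}z_k^{q-1}$, we have $4m_k(z)^2=\varepsilon^2V^2\mu_k(z_k-z)$. Proposition~\ref{prop:curve}(b) and $\mu_k\le s_k\le z_k-z$ thus give
\begin{equation}\label{eq:margin}
 \|\Gamma(z)-x^k\|\ge2m_k(z)\quad\text{and}\quad2m_k(z)\le V(z_k-z)
 \qquad\text{for }z\in[0,z_{k+1}].
\end{equation}
For a nonempty set $T\subseteq\R^n\times[0,\infty)$, we write
\[
 F[T](x):=\inf_{(u,z)\in T}\Big\{z^q+\tfrac12\|x-u\|^2\Big\}.
\]
This is a function of the type considered in Lemma~\ref{lem:env}.

We now answer the queries recursively. Round $k$ produces a set $T_k$ and a number $v_k$. We say that a pair $(u,z)$ \emph{respects round $k$} if
\[
 z^q+\tfrac12\|u-x^k\|^2\ge v_k .
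\]
This property is preserved when $z$ increases. Round $k$ consists of the following steps.
\begin{enumerate}
\item The method computes $x^k$ from the previous answers. By Proposition~\ref{prop:curve}(a), this determines $\Gamma$ on $[z_{k+1},1]$.
\item Let $T_k$ be the set of all pairs $(u,z)$ with $z\ge z_{k+1}$ for which there is a $V$-Lipschitz arc $\alpha:[z_{k+1},z]\to\R^n$ from $\Gamma(z_{k+1})$ to $u$ such that every pair $(\alpha(t),t)$ respects all rounds $i<k$.
\item Put $F_k:=F[T_0\cup\dots\cup T_k]$. Answer with the germ of $F_k$ at $x^k$, and set $v_k:=F_k(x^k)+z_k^{q-1}s_k$.
\end{enumerate}
The set $T_0$ is nonempty, so the recursion is well defined. Step 2 adds every side valley that descends to the current end of the main valley and is consistent with the earlier answers. The next lemma shows that the answers are then so low that they never block the main valley.

\begin{lemma}\label{lem:margin}
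Let $k\ge0$, $z\in[0,z_{k+1}]$ and $\|u-\Gamma(z)\|\le m_k(z)$. Then $(u,z)$ respects round $k$.
\end{lemma}

\begin{proof}
We use induction on $k$. Put $m:=m_k(z)$ and $D:=\|\Gamma(z)-x^k\|$, so that $D\ge2m$ by \eqref{eq:margin}. Let $\bar u$ be the point at distance $2m$ from $\Gamma(z)$ on the segment from $\Gamma(z)$ to $x^k$. Let $j\in\{0,\dots,k\}$ be the least index with $m_j(z)<2m$.

Consider the arc that is given by $\alpha(t):=\Gamma(2z_{j+1}-t)$ for $t\in[z_{j+1},2z_{j+1}-z]$ and then moves straight from $\Gamma(z)$ to $\bar u$ with speed $V$. It ends at the parameter
\[
 \bar z:=2z_{j+1}-z+2m/V .
\]
Let $i<j$. By the induction hypothesis, $(\Gamma(\zeta),\zeta)$ respects round $i$ for all $\zeta\le z_{j+1}$. Since $t\ge2z_{j+1}-t$, all pairs $(\alpha(t),t)$ on the first part of the arc respect round $i$. On the second part, we have $\|\alpha(t)-\Gamma(z)\|\le2m\le m_i(z)$ and $t\ge z$, so the induction hypothesis applies again. Hence $(\bar u,\bar z)\in T_j$, and
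\begin{equation}\label{eq:answer}
 F_k(x^k)\le\bar z^{\,q}+\tfrac12(D-2m)^2 .
\end{equation}

The second inequality in \eqref{eq:margin} gives $\bar z-z\le3(z_j-z)$, and in particular $\bar z\le3z_j$. Thus
\[
 \bar z^{\,q}-z^q\le q\,3^qz_j^{q-1}(z_j-z)=\tfrac1{10}m_j(z)^2\le\tfrac25m^2 .
\]
Moreover, $z_k^{q-1}s_k\le m^2/A\le m^2/10$. Inserting both estimates into \eqref{eq:answer}, we obtain
\[
 v_k\le z^q+\tfrac12m^2+\tfrac12(D-2m)^2\le z^q+\tfrac12(D-m)^2\le z^q+\tfrac12\|u-x^k\|^2 .\qedhere
\]
\end{proof}

We can now prove the main result. For $n\ge4$ one may take $\rho=1$, and the bounds then match Proposition~\ref{prop:upper} and \eqref{eq:rates}. For $n=3$, every $\rho<1$ is admissible.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\theta\in(0,1/2]$ and $\rho\in(0,1]$ with $\rho<(n-1)/2$. There are constants $C$ and $Q_0$, depending only on $n,\theta,\rho$, such that the following holds for all $Q\ge Q_0$. For every deterministic local method, there is a coercive function $\varphi\in\F_n(\theta,Q)$ with exactly one stationary point $x^*$, for which $\varphi(x^*)=0$, $\|x^*\|\le\sqrt{Q/2}$, and:
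\begin{itemize}
\item[(a)] If $\theta=1/2$, then $\varphi(x^k)\ge\exp\big(-C(k+1)/Q^\rho\big)$ for all $k\ge0$.
\item[(b)] If $\theta<1/2$, then
\[
 \varphi(x^k)\ge\Big(1+\frac{C(k+1)}{Q^\rho}\Big)^{-\frac1{\rho(1-2\theta)}}\ \text{ for all }k\ge0,
 \qquad
 \limsup_{k\to\infty}\,k^{\frac\theta{\rho(1-2\theta)}}\|x^k-x^*\|>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $T:=\bigcup_kT_k$, $\varphi:=F[T]$ and $x^*:=\Gamma(0)$. By Lemma~\ref{lem:margin}, the restriction of $\Gamma$ to $[z_{k+1},z_k]$ is an admissible arc in round $k$. Hence
\begin{equation}\label{eq:floor}
 (\Gamma(z),z)\in T_k\qquad\text{for all }z\in[z_{k+1},z_k].
\end{equation}
Since $\Gamma(1)=0$, it follows that $\varphi(0)\le1$, $\varphi(x^*)=0$ and $\|x^*\|\le V$.

\smallskip\noindent\textbf{Step 1: The answers are germs of $\varphi$.}
We have $\varphi=\min\{F_k,G_k\}$ with $G_k:=F[\bigcup_{j>k}T_j]$. Every pair in $T_j$ with $j>k$ respects round $k$, so $G_k(x^k)\ge v_k>F_k(x^k)$. Both functions are continuous, and therefore $\varphi=F_k$ near $x^k$. Thus $\{x^k\}$ is the sequence that the method generates for $\varphi$. All pairs in $T_0\cup\dots\cup T_k$ have $z\ge z_{k+1}$, which yields
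\begin{equation}\label{eq:values}
 \varphi(x^k)\ge z_{k+1}^q .
\end{equation}

\smallskip\noindent\textbf{Step 2: The KL inequality.}
Let $(u,z)\in T$ and $0<z'<z$. Follow the arc defining $(u,z)$ backwards, and then follow $\Gamma$. By \eqref{eq:floor}, this leads to a pair $(u',z')\in T$ with $\|u-u'\|\le V(z-z')$. Consequently,
\begin{equation}\label{eq:drain}
 \|u-x^*\|\le Vz\qquad\text{and}\qquad
 \varphi(x)\le(z')^q+\tfrac12\big(\|x-u\|+V(z-z')\big)^2\quad\text{for all }x .
\end{equation}
Both inequalities extend to pairs $(u,z)$ in the closure of $T$. The first one shows that $\varphi$ is coercive.

Let $w\in\partial\varphi(x)$. Lemma~\ref{lem:env} provides a pair $(u,z)$ in the closure of $T$ with $w=x-u$ and $\varphi(x)=z^q+\frac12\|w\|^2$. Subtract this from the second inequality in \eqref{eq:drain}, divide by $z-z'$, and let $z'\uparrow z$. We obtain
\[
 V\|w\|\ge qz^{q-1},
\]
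which is trivially true for $z=0$ as well. In particular, $w=0$ implies $z=0$ and $x=u=x^*$.

If $z^q\ge\varphi(x)/2$, then $q\ge2$ gives
\[
 \|w\|^2\ge\frac{q^2}{V^2}\Big(\frac{\varphi(x)}2\Big)^{2-2\theta}\ge\frac2Q\,\varphi(x)^{2-2\theta}.
\]
Otherwise, $\|w\|^2\ge\varphi(x)$, which implies the same bound for $\varphi(x)\le1$. Together with Lemma~\ref{lem:env}, this proves $\varphi\in\F_n(\theta,Q)$.

\smallskip\noindent\textbf{Step 3: The rates.}
Recall that $\sigma$ is a constant multiple of $Q^{-\rho}$. If $\theta=1/2$, then $\nu=1$ and $z_k^q=(1-\sigma)^{2k}\ge e^{-4\sigma k}$. So (a) follows from \eqref{eq:values}.

If $\theta<1/2$, then $\nu>1$. For $t\in[0,1/2]$, we have $(1-t)^{1-\nu}\le1+\nu2^\nu t$. With $t=\sigma z_k^{\nu-1}$, this gives $z_{k+1}^{1-\nu}\le z_k^{1-\nu}+\nu2^\nu\sigma$, and hence
\[
 z_k\ge(1+\nu2^\nu\sigma k)^{-\frac1{\nu-1}},\qquad\text{where}\quad\frac1{\nu-1}=\frac\theta{\rho(1-2\theta)} .
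\]
Now (b) follows from \eqref{eq:values} and Proposition~\ref{prop:curve}(c).
\end{proof}

\begin{remark}
For $\theta=1/2$, Step 2 gives \eqref{eq:KL} at all points of $\R^n$. Let $n\ge4$ and take $\rho=1$ and $Q=N+1\ge Q_0$. Then all limiting subgradients at $x^0,\dots,x^N$ have norm at least $\sqrt{2e^{-C}/(N+1)}$. Thus the usual order $N^{-1/2}$ for the smallest subgradient norm, compare \cite[Proposition 3.5]{KL}, is also optimal among deterministic local methods in dimension four.
\end{remark}

We finally return to problem \eqref{eq:prob}. The method may query any point of $\X$, feasible or not, and receives the germ of $\varphi$ on $\X$.

\begin{corollary}
Let $n,\theta,\rho$ be as in Theorem~\ref{thm:main}, let $\M\subseteq\X$ be a smooth embedded submanifold of dimension $n$, and let $x^0\in\M$. For every deterministic local method started at $x^0$, there is an upper-$\mathcal C^2$ function $\varphi:\X\to[0,\infty)$ with the following properties. It has exactly one zero $x^*$ on $\M$, the function $\varphi+\delta_\M$ has the KL property at $x^*$ with a desingularization function $ct^\theta$, and statements (a) and (b) of Theorem~\ref{thm:main} hold with $Q=Q_0$.
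\end{corollary}

\begin{proof}
Assume $x^0=0$, and let $\pi$ be the orthogonal projection onto the tangent space $T_0\M$, which we identify with $\R^n$. Choose $r>0$ so small that $\pi$ is injective on $\M\cap B_{2r}(0)$ and that, for all $x$ in this set, the projection of any $w\in T_0\M$ onto $T_x\M$ has norm at least $\|w\|/2$. Choose $K>0$ such that $K\pi(\M\cap B_r(0))$ contains the closed ball of radius $\sqrt{Q_0/2}$ around $0$. Let $\psi\ge0$ be a smooth function that vanishes on $B_r(0)$ and is positive outside $B_{2r}(0)$.

For $f\in\F_n(\theta,Q_0)$, the function $\varphi(x):=f(K\pi x)+\psi(x)$ is upper-$\mathcal C^2$. Its germ at $x$ is determined by the germ of $f$ at $K\pi x$. The given method therefore induces a deterministic local method for $f$, with queries $K\pi x^k$. Let $f$ be the function that Theorem~\ref{thm:main} provides for the induced method.

Then $\varphi$ has exactly one zero $x^*$ on $\M$. It lies in $B_r(0)$, and $K\pi x^*$ is the zero of $f$. The lower bounds follow from $\varphi(x)\ge f(K\pi x)$ and $\|x-x^*\|\ge\|\pi x-\pi x^*\|$. For $x\in\M$ near $x^*$, the sum and chain rules \cite[Chapter 10]{RW} show that each element of $\partial(\varphi+\delta_\M)(x)$ has the form $Kw+v$ with $w\in\partial f(K\pi x)$ and $v\perp T_x\M$. Its norm is at least $K\|w\|/2$, so the KL inequality follows from \eqref{eq:KL}.
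\end{proof}

\section{The Role of the Dimension}\label{sec:dim}

\subsection{A Faster Method in the Plane}

For $n=2$, Theorem~\ref{thm:main} allows every $\rho<1/2$. The next result shows that no $\rho>1/2$ is possible. Its proof adapts the trapping method of \cite{BM,HZ} to our nonsmooth class.

\begin{proposition}
Let $\theta\in(0,1/2]$ and $Q\ge2$. There is a deterministic method, using only function values, such that every $\varphi\in\F_2(\theta,Q)$ satisfies
\[
 \min_{j\le k}\varphi(x^j)\le
 \begin{cases}
 2\exp\big(-k/(C\sqrt Q)\big)&\text{if }\theta=1/2,\\
 C\big(1+k/\sqrt Q\big)^{-\frac2{1-2\theta}}&\text{if }\theta<1/2,
 \end{cases}
\]
where $C$ depends only on $\theta$.
\end{proposition}

\begin{proof}
Suppose that a point $x$ with $\varphi(x)\le\ell\le1$ is known. We show how to find a point with value at most $\ell/2$ in $O(\sqrt Q\,\ell^{\theta-1/2})$ evaluations. Summation over $\ell=1,\frac12,\frac14,\dots$ then gives the claim.

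Put $g:=\sqrt{2/Q}\,(\ell/4)^{1-\theta}$, so that $g\le\sqrt\ell/2$. We maintain a closed square $P$, a point $x\in P$ with $\varphi(x)\le\ell$, and a number $t\in(0,g)$ such that
\begin{equation}\label{eq:trap}
 \varphi(y)+t\|y-x\|>\varphi(x)\qquad\text{for all $y$ on the boundary of $P$.}
\end{equation}
A minimizer of $\varphi+t\|\cdot-x\|$ over $P$ is then an interior point. There, $\varphi$ has value at most $\ell$ and a subgradient of norm at most $t<g$. By \eqref{eq:KL}, the square $P$ therefore contains a point with $\varphi<\ell/4$. Initially, \eqref{eq:trap} holds for $t=g/2$ and the square of side $R_0:=8\ell/g$ centered at $x$.

In step $i=0,1,\dots$, the square has side $R=2^{-i}R_0$. Suppose that $R\ge\sqrt\ell$, and put $\tau:=2^{-i/2}g/8$ and $\delta:=\sqrt{\tau R}/2$. Divide $P$ into $6\times6$ equal subsquares. Evaluate $\varphi$ along all their edges, including the vertices, with spacing at most $\delta$. Among $x$ and the sample points $y$ with $\varphi(y)+t\|y-x\|\le\varphi(x)$, let $x'$ be one with the least value, and put $\Psi:=\varphi+t\|\cdot-x'\|$. By the triangle inequality, $\Psi>\varphi(x')$ on the boundary of $P$. Likewise, $\Psi\ge\varphi(x')$ at all sample points, since a violating point would be a better candidate than $x'$.

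Let $P'\subseteq P$ be a $3\times3$ block that contains a subsquare with $x'$ in it, together with all neighbors of that subsquare in $P$. Each side of $P'$ lies in the boundary of $P$ or has distance at least $R/6$ from $x'$. Along a side of the second kind, the second derivative of $t\|\cdot-x'\|$ is at most $6g/R\le3$, so $\Psi-2\|\cdot\|^2$ is concave there. Between consecutive sample points, we thus have
\[
 \Psi\ge\varphi(x')-\delta^2/2=\varphi(x')-\tau R/8 .
\]
Hence \eqref{eq:trap} holds for $P'$, $x'$ and $t+\tau$. The increments $\tau$ sum to less than $g/2$, so $t$ stays below $g$.

Once $R<\sqrt\ell$, we evaluate the corners of $P$. Let $c$ be its center. The concave function $\varphi-\frac12\|\cdot-c\|^2$ attains its minimum over $P$ at a corner, and there $\varphi<\ell/4+R^2/4<\ell/2$.

Step $i$ takes $O(1+R/\delta)=O(1+2^{-i/4}\sqrt\ell/g)$ evaluations, and there are $O(\log(\sqrt\ell/g))$ steps. The total is $O(\sqrt\ell/g)=O(\sqrt Q\,\ell^{\theta-1/2})$.
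\end{proof}

\subsection{The Exact Minimax Error in High Dimensions}

If the dimension exceeds twice the number of steps, then the bound $\Theta^N(1)$ of Proposition~\ref{prop:upper} cannot be improved at all. We choose orthogonal directions adaptively, as in \cite{NY}. The additional idea is to make each paraboloid active only on a thin slab that stays away from its vertex.

\begin{theorem}
Let $\theta\in(0,1/2]$, $Q\ge2$, $N\ge1$ and $n>2N$. Then
\[
 \inf\ \sup_{\varphi\in\F_n(\theta,Q)}\ \min_{k\le N}\varphi(x^k)=\Theta^N(1),
\]
where the infimum is taken over all deterministic local methods. For $\theta=1/2$, this value is $(1-1/Q)^N$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} gives the upper bound. For the lower bound, choose $1=a_0>a_1>\dots>a_N>a_{N+1}=0$ with $a_{k+1}<\Theta(a_k)$ for all $k\le N$. By continuity, $a_N$ can be arbitrarily close to $\Theta^N(1)$. Put $g_k:=\sqrt{2(a_k-a_{k+1})}$. For orthonormal vectors $e_0,\dots,e_N$ and a small $\delta>0$, define
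\[
 P_k(x):=1+k\delta^2+\tfrac12\|x\|^2-\sum_{i<k}(g_i+\delta)|\langle e_i,x\rangle|-g_k|\langle e_k,x\rangle|,
 \qquad\varphi:=\min_{0\le k\le N}P_k .
\]
Each $P_k$ is the minimum of the paraboloids $c_k+\frac12\|x-u\|^2$ with $u=\sum_{i<k}\pm(g_i+\delta)e_i\pm g_ke_k$, where $c_k=a_{k+1}+O(\delta)$. We change $g_N$ by $O(\delta)$ so that $c_N=0$. For small $\delta$, we then have $\varphi\ge0$ and $\varphi(0)=1$. Note also that
\begin{equation}\label{eq:diff}
 P_{k+1}(x)-P_k(x)=\delta^2-\delta|\langle e_k,x\rangle|-g_{k+1}|\langle e_{k+1},x\rangle| .
\end{equation}

We first verify \eqref{eq:KL}, which is equivalent to $\varphi(x)-\frac12\|w\|^2\le\Theta(\varphi(x))$. Let $\varphi(x)\le1$ and $w\in\partial\varphi(x)$. By Lemma~\ref{lem:env}, there are an index $k$ and a vertex $u$ of $P_k$ with $w=x-u$ and $\varphi(x)=P_k(x)=c_k+\frac12\|w\|^2$. So we have to show $c_k\le\Theta(\varphi(x))$. This is clear for $k=N$. For $k<N$, the difference \eqref{eq:diff} is nonnegative, whence $|\langle e_k,x\rangle|\le\delta$ and $\|w\|\ge g_k-\delta$. It follows that $\varphi(x)\ge a_k-O(\delta)$, and thus
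\[
 \Theta(\varphi(x))\ge\Theta(a_k)-O(\delta)\ge c_k
\]
for small $\delta$. The required size of $\delta$ depends neither on $x$ nor on the vectors $e_i$. Hence $\varphi\in\F_n(\theta,Q)$.

Now fix a method. After the query $x^k$, $k\le N$, choose a unit vector $e_k$ orthogonal to $x^1,\dots,x^k$ and $e_0,\dots,e_{k-1}$. This is possible because $2k<n$. Answer with the germ of $\min_{i\le k}P_i$ at $x^k$. In the end, $\langle e_i,x^k\rangle=0$ for all $i\ge k$. By \eqref{eq:diff}, we get $P_i(x^k)=P_k(x^k)+(i-k)\delta^2$ for $i>k$, so the answer is the germ of $\varphi$. Finally, $P_i(x^k)\ge c_i\ge a_k-O(\delta)$ for $i<k$, and $P_k(x^k)\ge c_k+g_k^2/2\ge a_k-O(\delta)$. Thus $\min_{k\le N}\varphi(x^k)\ge a_N-O(\delta)$, and we let $\delta\to0$.
\end{proof}

\section{Final Remarks}\label{sec:final}

For $\theta\le1/2$, the rates in \cite{KL} are the best that a deterministic local method can guarantee on any submanifold of dimension at least four. Other search directions, stepsize rules or higher derivatives can improve these guarantees only under additional assumptions on the objective.

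Several questions remain. In dimensions two and three, we have determined the optimal exponent, but Theorem~\ref{thm:main} does not include the endpoint $\rho=(n-1)/2$. Our adversary reacts to the queries, so the proofs do not apply to randomized methods. We also do not know whether the hard functions in fixed dimension can be chosen with a Lipschitz gradient, or semialgebraic.

\end{document}
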